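# Multivariate Extremes Over an Unknown Number of Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extremes in aggregated data may come from the individual observations or from their number. We study the total and the componentwise maximum of $N$ iid random vectors, where the count $N$ is independent of the vectors and otherwise arbitrary. We determine exactly when the extremal behaviour of the aggregate must be that of a single vector. For totals that are multivariate regularly varying, with any positive index, we give a necessary and sufficient condition on the tail measure. There are three obstructions, arising from the law of large numbers, the central limit theorem and subordination. For maxima whose attractor is not completely dependent, the only obstruction is that the attractor be a positive stable mixture of another max-stable law. Both results rest on a characterization of the strictly stable and max-stable laws that can be produced by a random time change. When the individual attractor is not such a mixture, its Pickands function can be estimated consistently without observing the counts, given a preliminary estimator with a known error bound.

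*MSC:* Primary 60G70; secondary 60G52, 60F05, 62G32.

*Keywords:* Extremal dependence, inverse problem, max-stable distribution, multivariate regular variation, random sum, subordination.

## 1. Introduction and background

Multivariate extreme-value theory describes the joint tail of a random vector through a max-stable attractor or a tail measure. In insurance and network traffic, the vector of interest is often recorded only after aggregation over a random number of events. One then needs to know what the tail of the aggregate says about a single event.

We first fix notation. A *pair* $(N,X)$ consists of iid vectors $X,X_1,X_2,\dots$ in $\mathbb R^d$ and an independent count $N$ with values in $\{1,2,\dots\}$. Operations on vectors are componentwise, $|\cdot|$ is the Euclidean norm, and $\rightsquigarrow$ denotes convergence in distribution. Put
$$
S_n=X_1+\dots+X_n,\qquad M_n=\max(X_1,\dots,X_n),\qquad \psi_N(u)=1-\mathrm E e^{-uN}.
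$$
We write $F_X\in\mathcal D(G)$ when the distribution function of $X$ is in the max-domain of attraction of $G$. Max-stable laws have nondegenerate margins throughout. The extremal coefficient $\theta(G)\in[1,d]$ equals $1$ exactly under complete dependence. For $a>0$ set
$$
G_a=\exp\{-(-\ln G)^a\}.
$$
For $a<1$ this is a max-stable law, a positive stable mixture of the powers of $G$.

For measures on $\mathbb R^d\setminus\{0\}$, convergence means convergence of the integrals of bounded continuous functions vanishing near the origin. A *tail measure* of index $\gamma>0$ is a measure $\nu$ with $\nu(cB)=c^{-\gamma}\nu(B)$ and $\nu(|x|>1)=1$. Its angular measure is $\sigma=\nu(|x|>1,\ x/|x|\in\cdot)$. We write $W\in\mathrm{RV}(\nu)$ if
$$
\mathbb P(W/r\in\cdot)/\mathbb P(|W|>r)\to\nu,\qquad r\to\infty.
$$

Hashorva, Padoan and Rizzelli (2017) assume that both $X$ and $N$ are in a domain of attraction. They prove that $F_X\in\mathcal D(G)$ gives $F_{M_N}\in\mathcal D(G_\alpha)$ when $N$ has tail index $\alpha<1$. They then recover the dependence structure of $G$ from observations of $(M_N,N)$. They leave the treatment of $S_N$ as an open problem.

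For totals, the direct problem has been widely studied; see Stam (1973), Robert and Segers (2008) and, for vectors, Das and Fasen-Hartmann (2026). The converse results known to us need prior information on the aggregation. Faÿ et al. (2006) treat nonnegative scalars and assume in advance that one of $N$ and $X$ has a sufficiently light tail. The theorem of Hult and Lindskog (2006) on infinitely divisible vectors covers Poisson counts. Jacobsen et al. (2009) and Damek et al. (2014) invert a given linear operation. In dimension one some such information is indispensable, as Corollary 2.4 confirms.

Our first purpose is to show that in higher dimensions the shape of the limit can replace all information on $N$, and to identify every limit for which it does. Theorem 2.1 does this for maxima and Theorem 2.3 for totals. For example, if $S_N\in\mathrm{RV}(\nu)$ and $\sigma$ is atomless and singular on the sphere of its linear span, then $X\in\mathrm{RV}(\nu)$, whatever the law of $N$.

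Our second purpose is to answer the structural question behind these theorems. Theorem 3.1 shows that a strictly stable jump process is a nontrivial subordinate of some Lévy process if and only if its law at an exponential time is bounded by a multiple of its Lévy measure. Mixtures with a *stable* time change are classical; see Misiewicz and Takenaka (2002) for sums and Fougères, Nolan and Rootzén (2009) for maxima. An arbitrary count forces us to consider every subordinator.

Section 2 states the main results and Section 3 the representation theorems. Section 4 concerns estimation, and Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2. Main Results

One condition governs both kinds of aggregation. Consider a family of laws $(Q_t)_{t>0}$ and a measure $\nu$ of one of the following two forms.

* *Sums.* $Q_t$ is the law of $Z_t$, where $Z$ is a strictly $\gamma$-stable Lévy process, $0<\gamma<2$, with Lévy measure $\nu\ne0$. Thus $\mathrm Ee^{i\langle\xi,Z_t\rangle}=e^{-t\Psi(\xi)}$ and $\Psi(c\xi)=c^\gamma\Psi(\xi)$ for $c>0$.
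* *Maxima.* $Q_t$ has distribution function $e^{-tV}$, where $e^{-V}$ is a max-stable law $H$ standardized to unit Fréchet margins. Here $V(y)=\nu([0,y]^c)$ for the exponent measure $\nu$, and $\gamma=1$.

Define
$$
U_a=\int_0^\infty ae^{-at}Q_t\,dt,\qquad a>0 .
$$
We call $Z$, or $H$, **dominated** if $U_1\le C\nu$ as measures, for some finite $C$.

Let $\Delta_c$ denote the image of a measure under $x\mapsto c^{1/\gamma}x$. Then
$$
\Delta_c\nu=c\nu,\qquad \Delta_cU_a=U_{a/c}. \tag{2.1}
$$
Hence $aU_a\le C\nu$ holds for one $a$ if and only if it holds for all $a$.

### 2.1. Domains of Attraction

Let $H$ be max-stable with $\theta(H)>1$. Consider the $\alpha\in(0,1]$ for which $H_{1/\alpha}$ is a distribution function, necessarily a max-stable one. This set is closed under limits and under increasing $\alpha$. It is bounded away from zero because $\theta(H)^{1/\alpha}\le d$. It is therefore an interval $[\alpha_H,1]$.

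We call $H$ **prime** if $\alpha_H=1$. Since $(G_a)_b=G_{ab}$, there is exactly one way to write $H=G_\alpha$ with $G$ prime, namely with $\alpha=\alpha_H$.

**Theorem 2.1.** *Let $H$ be max-stable with $\theta(H)>1$.*

1. *The following are equivalent:*

   *(a) every pair with $F_{M_N}\in\mathcal D(H)$ has $F_X\in\mathcal D(H)$;*

   *(b) $H$ is prime;*

   *(c) $H$ is not dominated.*

   *When they hold, $\psi_N$ is regularly varying at zero with index $1$ for every such pair.*

2. *Suppose that $F_{M_N}\in\mathcal D(H)$ and $F_X\in\mathcal D(G)$ for some max-stable $G$. Then $\psi_N$ is regularly varying at zero with an index $\alpha\in[\alpha_H,1]$, and $H=G_\alpha$ up to location and scale. Every $\alpha\in[\alpha_H,1]$ occurs.*

For $\alpha<1$, the condition on $\psi_N$ says that $N$ has a regularly varying tail of index $\alpha$. For $\alpha=1$, it says that $\mathrm E\min(N,t)$ is slowly varying (Bingham, Goldie and Teugels, 1987, Corollary 8.1.7). Part 2 therefore shows that, apart from complete dependence, no choice of count leads from $G$ to an attractor outside the family found by Hashorva, Padoan and Rizzelli. Part 1 does not assume that $X$ is in any domain of attraction.

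**Corollary 2.2.** *Let $d\ge2$. If the exponent measure of $H$ charges the boundary of $[0,\infty)^d$, then $H$ is prime. The Pickands functions of prime laws form a dense $G_\delta$ subset of the set of all Pickands functions, with the uniform norm.*

Thus independence is prime. So is every extremal-$t$ law with a nonsingular correlation matrix, since its spectral vector is a power of the positive part of a Gaussian vector (Opitz, 2013). The symmetric logistic law with parameter $\alpha$ has $\alpha_H=\alpha$.

### 2.2. Tail Behaviours

Call a tail measure $\nu$ **faithful** if every pair with $S_N\in\mathrm{RV}(\nu)$ has $X\in\mathrm{RV}(\nu)$. No sign, centering or moment condition is imposed on the pair. Let $\mathbb L$ be the linear span of the support of $\nu$, and let $\lambda$ be the uniform distribution on the unit sphere of $\mathbb L$.

**Theorem 2.3.** *A tail measure $\nu$ of index $\gamma>0$ is faithful if and only if none of the following holds:*

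* *(C1) $\gamma\ge1$ and $\sigma$ has an atom;*
* *(C2) $\gamma\ge2$ and $\sigma\ge c\lambda$ for some $c>0$;*
* *(C3) $\gamma<2$ and $\nu$ is the Lévy measure of a dominated strictly stable process.*

*If $\nu$ is faithful and $S_N\in\mathrm{RV}(\nu)$, then*
$$
\lim_{r\to\infty}\frac{\mathbb P(|S_N|>r)}{\mathbb P(|X|>r)}=\mathrm EN\in[1,\infty].
$$
*Under (C3), there is a pair with $S_N\in\mathrm{RV}(\nu)$ for which $X$ is not regularly varying at all.*

A large count makes the total large by moving it along its mean, by diffusing it, or by accumulating jumps. The three conditions are the traces that these mechanisms leave on $\nu$. They are often easy to check.

**Corollary 2.4.**

1. *If $\sigma$ is atomless and singular with respect to $\lambda$, then $\nu$ is faithful.*
2. *If $\gamma<1$ and $\sigma$ is not absolutely continuous with respect to $\lambda$, then $\nu$ is faithful.*
3. *If $\gamma\ge1$ and $\nu$ is carried by $[0,\infty)^d$, then $\nu$ is faithful if and only if $\sigma$ is atomless.*
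4. *If $\gamma>1$, $d\ge2$, and $\sigma$ has a continuous density on the unit sphere of $\mathbb R^d$, then $\nu$ is faithful if and only if this density has a zero.*
5. *If $d=1$, no tail measure is faithful.*

*Remark 2.1.* Suppose that $S_N\in\mathrm{RV}(\nu)$ with $\gamma>1$ and $\mathrm ES_N\neq0$. The proof gives $X\in\mathrm{RV}(\nu)$ as soon as $\sigma$ has no atom at the single point $\mathrm ES_N/|\mathrm ES_N|$.

## 3. Representations of dominated laws

Let $\mathbb C_+=\{u:\operatorname{Re}u\ge0\}$. A subordinator $\tau$ has Laplace exponent
$$
\psi(u)=bu+\int_0^\infty(1-e^{-tu})\,\Pi(dt),\qquad u\in\mathbb C_+. \tag{3.1}
$$
We call it nontrivial if $\Pi\ne0$. Let $Y$ be an independent Lévy process with characteristic exponent $\Phi$ and Lévy measure $\mu$. Then $(Y_{\tau_t})$ has exponent $\psi\circ\Phi$ and Lévy measure
$$
b\mu+\int_0^\infty\mathbb P(Y_t\in\cdot\setminus\{0\})\,\Pi(dt) \tag{3.2}
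$$
(Sato, 1999, Theorem 30.1).

**Theorem 3.1.** *Let $Z$ be strictly $\gamma$-stable in $\mathbb R^d$, $0<\gamma<2$, with nonzero Lévy measure. Then $Z$ has the law of $(Y_{\tau_t})$, for some Lévy process $Y$ and some independent nontrivial subordinator $\tau$, if and only if $Z$ is dominated.*

The time changes we construct are first-passage processes of queues. Let $w_j,a_j>0$, with $\sum w_j\le1$ and $\sum w_ja_j<\infty$. The function
$$
h(s)=s-\sum_j w_j\frac{a_js}{a_j+s} \tag{3.3}
$$
is the Laplace exponent of a unit drift minus a compound Poisson process, and this difference has nonnegative mean. Hence $\psi=h^{-1}$ is the Laplace exponent of its first-passage subordinator $\tau$, and $\tau_t\ge t$ (Bertoin, 1996, Theorem VII.1). By analytic continuation, $h(\psi(u))=u$ on $\mathbb C_+$.

For fixed $\varepsilon\in(0,1)$, write $h_a(s)=s-\varepsilon as/(a+s)$. For $s,s'\in\mathbb C_+$ we have
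$$
|h_a(s)-h_a(s')|=|s-s'|\,\Big|1-\frac{\varepsilon a^2}{(a+s)(a+s')}\Big|\ge(1-\varepsilon)|s-s'|. \tag{3.4}
$$

For maxima, the time change can always be taken to be stable.

**Proposition 3.2.** *For a max-stable law $H$, the following are equivalent:*

* *(a) for some unbounded $\psi$ of the form (3.1) with $\Pi\ne0$, the function $\exp\{-t\psi^{-1}(V)\}$ is a distribution function for every $t>0$;*
* *(b) $H$ is dominated;*
* *(c) $H_p$ is a distribution function for some $p>1$.*

We also need a regularity consequence of domination.

**Proposition 3.3.** *Let $Z$ be a dominated strictly stable process whose Lévy measure is a tail measure $\nu$. Then $Z$ takes values in $\mathbb L$, the measure $\nu$ is absolutely continuous on $\mathbb L$, and*
$$
e(a):=|aU_a-\nu|(\{|x|>1\})\to0,\qquad a\to\infty.
$$

## 4. Inferring the Pickands function

Let $\mathcal A$ be the set of Pickands functions on the unit simplex, which is compact in the uniform norm. For $B\in\mathcal A$ with stable tail dependence function $L_B$, put
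$$
B_\alpha(t)=\{L_B(t^{1/\alpha})\}^\alpha\quad(0<\alpha\le1),\qquad B_0(t)=\max_jt_j.
$$
If $B$ is the Pickands function of $G$, then $B_\alpha$ is that of $G_\alpha$.

Suppose that $F_{M_N}\in\mathcal D(H)$, and let $A_H$ be the Pickands function of $H$. Let $\widehat A_n$ estimate $A_H$ from copies of $M_N$ alone, and let $\epsilon_n\to0$. Choose $(\widehat\alpha_n,\widehat B_n)$ with the smallest first coordinate in the set
$$
\{(\alpha,B)\in[0,1]\times\mathcal A:\ \|B_\alpha-\widehat A_n\|_\infty\le\epsilon_n\},
$$
and arbitrarily if this set is empty.

**Proposition 4.1.** *Assume that $\theta(H)>1$ and $\mathbb P(\|\widehat A_n-A_H\|_\infty\le\epsilon_n)\to1$. Then, in outer probability, $\widehat\alpha_n\to\alpha_H$ and $\widehat B_n$ converges uniformly to the Pickands function of $H_{1/\alpha_H}$. If $F_X\in\mathcal D(G)$ with $G$ prime, these limits are the index of $\psi_N$ and the Pickands function of $G$.*

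Under the sampling and smoothness assumptions of Hashorva, Padoan and Rizzelli (2017, Section 4), their preliminary estimators have error $O_p(n^{-1/2})$, so $\epsilon_n=n^{-1/3}$ is admissible. The extremal-$t$ attractors in their simulations are prime. For those models the counts are not needed for identification.

## 5. Discussion

For prime attractors and faithful tail measures, the extremal dependence of the aggregate can be attributed to the individual observations without modelling the count. For every other limit covered by Theorems 2.1 and 2.3, some pair makes this attribution false.

Three restrictions remain. The count is independent of the observations. For totals we use one scaling for all coordinates, whereas the result for maxima allows different marginal types. Finally, Proposition 4.1 gives consistency but no rate.

## Appendix A. Proofs

The proofs for Section 3, given in A.5–A.7, do not use the theorems of Section 2. Constants $C$ may change from line to line. Put $\chi(x)=x/\max(1,|x|)$. We use two known facts.

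**(F1)** Sums of $l_k\to\infty$ iid copies of $W_k$ converge in law if and only if $l_k\mathbb P(W_k\in\cdot)$, $l_k\mathrm E\chi(W_k)$ and $l_k\mathrm E[\chi(W_k)\chi(W_k)^\top]$ converge. The limit law is infinitely divisible, and the first of these limits is its Lévy measure. Equivalently, $l_k(1-\mathrm Ee^{i\langle\xi,W_k\rangle})$ converges to its exponent. The partial sum processes then converge to the associated Lévy process (Kallenberg, 2002, Chapters 15–16).

**(F2)** For iid vectors, $\mathbb P(\max_{j\le m}|S_j|>t)\le9\,\mathbb P(|S_m|>t/30)$ (Montgomery-Smith, 1993).

### A.1. Proof of Theorem 2.1

Let $c_n,d_n$ be norming constants for $F_{M_N}\in\mathcal D(H)$, and put $\ell_n(x)=-\ln F_X(c_nx+d_n)$. Since $1-F_{M_N}=\psi_N(-\ln F_X)$,
$$
n\psi_N(\ell_n(x))\to-\ln H(x)\in[0,\infty]. \tag{A.1}
$$
The same holds for the marginal functions $\ell_{n,j}$.

Choose $x^*$ at which every margin of $H$ equals $e^{-1}$, and set $s_n=\max_j\ell_{n,j}(x_j^*)$. Then $n\psi_N(s_n)\to1$. The union bound gives $\ell_n(x^*)\le(d+1)s_n$ eventually, so $\liminf n\psi_N((d+1)s_n)\ge\theta(H)$. Every small $s$ satisfies $s_{n+1}\le s<s_n$ for some large $n$. Therefore
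$$
\liminf_{s\downarrow0}\psi_N((d+1)s)/\psi_N(s)\ge\theta(H)>1. \tag{A.2}
$$

The functions $\psi_n(u)=n\psi_N(s_nu)$ are Bernstein functions with $\psi_n(1)\to1$. By concavity, every subsequence has a further subsequence converging locally uniformly on $(0,\infty)$. The limit $\psi$ is a Bernstein function (Schilling, Song and Vondraček, 2012, Chapter 3). By (A.2), $\psi(0+)=0$ and $\psi(\infty)=\infty$. Thus $\psi$ has the form (3.1) and is a homeomorphism of $[0,\infty]$.

Along this subsequence, (A.1) gives
$$
F_X^{\lfloor t/s_n\rfloor}(c_nx+d_n)\to\exp\{-t\psi^{-1}(-\ln H(x))\},\qquad t>0. \tag{A.3}
$$
The limit is a continuous increasing transform of $H$ that fixes $0$ and $1$. Being also a limit of distribution functions, it is a distribution function.

Suppose that all subsequential limits equal $u^\alpha$ for one $\alpha>0$. Then $\psi_n(s_{n+1}/s_n)\to1$ gives $s_{n+1}/s_n\to1$. By monotonicity, $\psi_N$ is regularly varying with index $\alpha$. We use this observation twice.

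*Part 2.* By convergence of types, the limit in (A.3) at $t=1$ equals $G(ax+b)$ for some $a>0$ and $b$. Its first margin has the same support as the first margin of $H$. If two univariate extreme-value laws have the same support, their negative logarithms are related by a map $v\mapsto cv^{1/\alpha}$, as one checks for each of the three types. Since $\psi(1)=1$ and $\psi$ is concave, $\psi(u)=u^\alpha$ with $\alpha\le1$. By (A.3), $\alpha\ge\alpha_H$. The identity $\theta(H)=\theta(G)^\alpha$ shows that $\alpha$ does not depend on the subsequence.

Conversely, let $\alpha\in[\alpha_H,1]$. Take $F_X=H_{1/\alpha}$, and let $N$ have generating function $1-(1-z)^\alpha$. Then $1-F_{M_N}=(1-F_X)^\alpha\sim-\ln H$ as $H\to1$, so $F_{M_N}\in\mathcal D(H)$.

*Part 1.* In the last example, $F_X$ has extremal coefficient $\theta(H)^{1/\alpha}$, which differs from $\theta(H)$ if $\alpha<1$. Hence (a) implies (b). Proposition 3.2 shows that (b) and (c) are equivalent.

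Under (c), Proposition 3.2 and (A.3) force every subsequential limit to be $\psi(u)=u$. Thus $\psi_N$ has index $1$ and $s_{n+1}/s_n\to1$. Choose $n=n(m)$ with $ms_n\to1$. Then $F_X^m(c_nx+d_n)\to H(x)$, which is (a). ∎

### A.2. Proof of Corollary 2.2

Since $aU_a([0,y]^c)=aV(y)/(a+V(y))\to V(y)$, we have $aU_a\to\nu$ as $a\to\infty$. Each $U_a$ is carried by $(0,\infty)^d$. If $H$ is dominated, then $aU_a\le C\nu|_{(0,\infty)^d}$. Passing to the limit shows that $\nu$ does not charge the boundary. This proves the first claim.

Density follows because the exponent measure associated with $(1-\epsilon)B+\epsilon$ charges the axes. The complement of the prime functions is the union over $k\ge2$ of the compact sets $\{B_{1-1/k}:B\in\mathcal A\}$. ∎

### A.3. Proof of Theorem 2.3

We first choose norming constants and prove a preliminary estimate. We then prove sufficiency, and finally construct the counterexamples.

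#### A.3.1. Norming constants

Assume that $W=S_N\in\mathrm{RV}(\nu)$. Put $p(r)=\mathbb P(|W|>r)$ and fix any sequence $r_k\to\infty$.

**Lemma A.1.** *Along a subsequence there are integers $l_k\to\infty$ such that the sum of $l_k$ independent copies of $W/r_k$ converges in law to $Z_1$, where $Z$ is one of the following:*

* *(i) $Z_t=tv$ with $v\ne0$, and $\gamma\ge1$;*
* *(ii) a centered Brownian motion whose covariance has range containing $\mathbb L$, and $\gamma\ge2$;*
* *(iii) a strictly stable process with Lévy measure $\nu$, where $\gamma<2$ and $l_kp(r_k)\to1$.*

*Proof.* If $\gamma>1$ and $\mathrm EW\ne0$, the law of large numbers gives (i) with $v=\mathrm EW$. If $\gamma<1$, or if $1<\gamma<2$ and $\mathrm EW=0$, the stable limit theorem gives (iii). If $\mathrm EW=0$ and $\mathrm E|W|^2<\infty$, the central limit theorem gives (ii).

Suppose that $\gamma=2$, $\mathrm EW=0$ and $\mathrm E|W|^2=\infty$. Karamata's theorem gives $p(r)=o(\mathrm E|\chi(W/r)|^2)$ and $|\mathrm E\chi(W/r)|=O(p(r))$. Moreover,
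$$
r^2\,\mathrm E[\chi(W/r)\chi(W/r)^\top]=\int_0^r2y\,\mathrm E\big[WW^\top/|W|^2;\,|W|>y\big]\,dy .
$$
With $l_k\sim1/\mathrm E|\chi(W/r_k)|^2$, (F1) gives (ii) with covariance $\int\omega\omega^\top\sigma(d\omega)$.

Finally let $\gamma=1$, and put $v_k=\mathrm E\chi(W/r_k)/p(r_k)$. Here $\mathrm E|\chi(W/r)|^2=O(p(r))$. If $|v_k|\to\infty$, take $l_k\sim1/|\mathrm E\chi(W/r_k)|$ to obtain (i) along a subsequence.

Otherwise $v_k$ converges along a subsequence, and $l_k\sim1/p(r_k)$ gives a stable limit with Lévy measure $\nu$. This limit is strictly stable provided that $\bar\omega=\int\omega\,\sigma(d\omega)$ is zero. Suppose it is not. In
$$
r\langle\bar\omega,\mathrm E\chi(W/r)\rangle=\int_0^r\mathrm E\big[\langle\bar\omega,W/|W|\rangle;\,|W|>y\big]\,dy,
$$
the integrand is asymptotic to $|\bar\omega|^2p(y)$. If the integral diverges or tends to zero, its modulus divided by $rp(r)$ tends to infinity by Karamata's theorem. If it has a finite nonzero limit, the same holds because $rp(r)\to0$. This contradicts the convergence of $v_k$. ∎

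The next step follows the compactness approach to converse transfer theorems; see Gnedenko and Korolev (1996). Define $n_k\to\infty$ by $l_k\psi_N(1/n_k)=1$.

**Lemma A.2.** *Along a further subsequence, $S_{\lfloor n_k\cdot\rfloor}/r_k$ converges in law to a nonzero Lévy process $Y$. The process $Z$ has the law of $(Y_{\tau_t})$ for an independent subordinator with $\psi(1)=1$. Moreover, for every $K$ there is an $M$ such that, for large $k$,*
$$
\inf_{m\ge Mn_k}\mathbb P(|S_m|>Kr_k)\ge1/10. \tag{A.4}
$$

*Proof.* Let $T_k$ be the sum of $l_k$ independent copies of $N$, so that $S_{T_k}/r_k\rightsquigarrow Z_1$. Along a subsequence, $T_k/n_k\rightsquigarrow\tau_1$ in $[0,\infty]$, and $\mathrm Ee^{-\tau_1}=e^{-1}$. Hence $\mathbb P(\tau_1<\infty)>0$, and $\mathbb P(\tau_1>\epsilon)>0$ for some $\epsilon>0$. By (F2),
$$
\mathbb P(T_k>\epsilon n_k)\,\mathbb P(|S_{\lfloor\epsilon n_k\rfloor}|>30Kr_k)\le9\,\mathbb P(|S_{T_k}|>Kr_k).
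$$
Thus $S_{\lfloor\epsilon n_k\rfloor}/r_k$ is tight, and (F1) gives a subsequential limit $Y$.

If $Y$ were zero, then $\mathbb P(Z_1=0)\ge\mathbb P(\tau_1<\infty)>0$, which is false in all three cases. So $Y$ is nonzero, and $|Y_M|\to\infty$ in probability as $M\to\infty$. Choose $M$ with $\mathbb P(|Y_M|>30K)>9/10$. Then (F2) gives (A.4).

It follows that $\mathbb P(\tau_1=\infty)\le10\,\mathbb P(|Z_1|\ge K)$ for every $K$, so $\tau_1$ is finite. It is nonnegative and infinitely divisible by (F1). Conditioning on $T_k$ shows that $Z_1$ has the law of $Y_{\tau_1}$. ∎

#### A.3.2. A preliminary estimate

Let $\mathcal C$ consist of the $C^2$ functions that vanish near the origin and are bounded together with their first two derivatives. This class suffices to test convergence of measures. The following one-jump estimate bounds its error by the tail of the sum itself, so it needs no tail regularity of $X$.

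**Lemma A.3.** *Suppose that $n\{\mathrm E|\chi(X/r)|^2+|\mathrm E\chi(X/r)|\}\le K$. Let $f\in\mathcal C$ vanish on $\{|x|\le2\delta\}$, where $0<\delta\le1$. Then, for $1\le m\le n$,*
$$
|\mathrm Ef(S_m/r)-m\,\mathrm Ef(X/r)|\le C\sqrt{m/n}\;\mathbb P(|S_m|>\delta r/60),
$$
*where $C$ depends only on $K,f,\delta$ and $d$.*

*Proof.* We may take $r=1$. If $g$ is $C^2$ and bounded with bounded first and second derivatives, Taylor's formula gives
$$
|g(y+x)-g(y)-\langle\nabla g(y),\chi(x)\rangle|\le C|\chi(x)|^2.
$$
Hence $|\mathrm Eg(y+X)-g(y)|\le C/n$ for all $y$. Taking $g(y)=|y|^2/(1+|y|^2)$ and iterating yields $\mathrm E(|S_j|\wedge1)\le C\sqrt{j/n}$.

Put $D(y)=\mathrm Ef(y+X)-f(y)-\mathrm Ef(X)$. Then $|D(y)|\le C/n$ for every $y$. For $|y|\le\delta$ we also have $|D(y)|\le C|y|\,\mathbb P(|X|>\delta)$. The difference to be estimated equals $\sum_{j<m}\mathrm ED(S_j)$, so its modulus is at most
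$$
C\frac mn\max_{j\le m}\mathbb P(|S_j|>\delta)+C\sqrt{m/n}\;m\,\mathbb P(|X|>\delta).
$$
Since $m\,\mathbb P(|X|>\delta)\le K/\delta^2$,
$$
m\,\mathbb P(|X|>\delta)\le C\,\mathbb P\big(\max_{j\le m}|X_j|>\delta\big)\le C\,\mathbb P\big(\max_{j\le m}|S_j|>\delta/2\big).
$$
Now apply (F2) to both terms. ∎

#### A.3.3. Sufficiency

Assume that (C1)–(C3) all fail. Since $(r_k)$ is arbitrary, it is enough to find, along a subsequence, numbers $\kappa_k\to\mathrm EN$ such that
$$
\kappa_k\,\mathbb P(X/r_k\in\cdot)/p(r_k)\to\nu. \tag{A.5}
$$

In case (iii), $Z$ is not dominated. Theorem 3.1 gives $\psi(u)=u$, so $Y$ has the law of $Z$. By (F1), $n_k\mathbb P(X/r_k\in\cdot)\to\nu$. Thus (A.5) holds with $\kappa_k=n_k/l_k=n_k\psi_N(1/n_k)$.

In cases (i) and (ii), $Z$ has no jumps. Formula (3.2) forces $\Pi=0$, and again $Y$ has the law of $Z$. We claim that
$$
\mathbb P(N>\epsilon n_k)=o(p(r_k))\quad\text{for every }\epsilon>0. \tag{A.6}
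$$
By (A.4), $\mathbb P(N\ge Mn_k)\le10p(Kr_k)\sim10K^{-\gamma}p(r_k)$. So, if (A.6) fails, there are $\epsilon<M$ and $c>0$ with
$$
\mathbb P(\epsilon n_k<N\le Mn_k)\ge c\,p(r_k)
$$
along a subsequence. We may assume that the conditional law of $N/n_k$ on this event converges to a law $\pi$ on $[\epsilon,M]$. Conditioning on $N$ gives, off the origin,
$$
\nu\ge c\int\mathbb P(Z_t\in\cdot)\,\pi(dt).
$$

In case (i), this gives an atom of $\sigma$ at $v/|v|$, which is (C1). In case (ii), it forces $Z$ to take values in $\mathbb L$, where it is nondegenerate. The right-hand side then has a density bounded below on $\{x\in\mathbb L:1\le|x|\le2\}$, which gives (C2). This proves (A.6).

Choose $\epsilon_k\to0$ so slowly that $\epsilon_kn_k\to\infty$ and $\mathbb P(N>\epsilon_kn_k)=o(p(r_k))$. Put $\kappa_k=\mathrm E[N;N\le\epsilon_kn_k]$. By (F1), Lemma A.3 applies to $(n_k,r_k)$ with one constant $K$. Averaging it over $N\le\epsilon_kn_k$ gives, for $f\in\mathcal C$,
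$$
|\mathrm Ef(S_N/r_k)-\kappa_k\mathrm Ef(X/r_k)|\le C\sqrt{\epsilon_k}\,p(\delta r_k/60)+o(p(r_k))=o(p(r_k)).
$$
This is (A.5). The argument also proves Remark 2.1, where only case (i) with $v=\mathrm ES_N$ arises.

#### A.3.4. Counterexamples under (C1) and (C2)

Write $\nu=\nu_0+\nu_1$ with both terms homogeneous. Under (C1), let $\nu_1$ be the restriction of $\nu$ to the ray through an atom $v$ of $\sigma$. Under (C2), let its angular measure be the largest multiple of $\lambda$ below $\sigma$. In both cases $\nu_0$ is not a positive multiple of $\nu$.

Put $p_0(r)=r^{-\gamma}(\ln r)^{-2}$. Choose $X$ in $\mathbb L$ with
$$
2\,\mathbb P(X/r\in\cdot)/p_0(r)\to\nu_0,
$$
using an independent radius and angle, or $X=0$ if $\nu_0=0$. We adjust $X$ without changing this limit.

* Under (C1), $X$ is integrable. Add a constant so that $\mathrm EX=v$. Set $n(r)=r$ and $\beta=\gamma$.
* Under (C2), $X$ is square integrable. Add an independent Gaussian vector so that $X$ is centered, with covariance a positive multiple of the identity on $\mathbb L$. Set $n(r)=r^2$ and $\beta=\gamma/2$.

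In either case $X\notin\mathrm{RV}(\nu)$, and Lemma A.3 applies to $(n(r),r)$ with one constant $K$.

Let $Z$ be the limit of $S_{\lfloor n(r)\cdot\rfloor}/r$. The measure $\int_0^\infty\mathbb P(Z_t\in\cdot)\beta t^{-\beta-1}dt$ is homogeneous of index $\gamma$ and finite away from the origin. It is carried by the ray through $v$ in the first case, and is rotation invariant on $\mathbb L$ in the second. It therefore equals $\nu_1/c$ for some $c>0$.

Choose $N$ with $\mathrm EN=2$ and $\mathbb P(N>n(r))\sim c\,p_0(r)$. This is possible because the prescribed tail is summable. Write $p(r)=\mathbb P(|S_N|>r)$. Split at $N=\epsilon n(r)$, using Lemma A.3 below this level and weak convergence above it. For $f\in\mathcal C$ we obtain
$$
\Big|\frac{\mathrm Ef(S_N/r)}{p_0(r)}-\int f\,d\nu_0-c\int_\epsilon^\infty\mathrm Ef(Z_t)\,\beta t^{-\beta-1}dt\Big|\le C\sqrt\epsilon\,\frac{p(\delta r/60)}{p_0(r)}+o(1), \tag{A.7}
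$$
with $C$ independent of $\epsilon$.

First take $f\ge\mathbb 1_{\{|x|\ge1\}}$ with $\delta=1/4$, and take $\epsilon$ small. The locally bounded ratio $R=p/p_0$ then satisfies $R(r)\le C'+R(r/240)/2$ for large $r$, so it is bounded. Now let $r\to\infty$ and then $\epsilon\to0$ in (A.7), for arbitrary $f$. This gives $S_N\in\mathrm{RV}(\nu)$.

#### A.3.5. Counterexample under (C3)

We apply the time change associated with $h_a$ at infinitely many widely separated scales. Fix $\varepsilon\in(0,1)$ with $\varepsilon U_1\le\nu$, and put $q=1-\varepsilon$.

Set $a_0=1$. By Proposition 3.3, we can choose successively, for $J\ge1$, numbers $b_J>0$ and $a_J=2^{-J}b_J$ such that
$$
b_J\le a_{J-1}q^J/J,\qquad e(a)\le q^J/J\quad\text{for }a\ge a_{J-1}/b_J.
$$
For small $s>0$, define $J=J(s)$ by $b_{J+1}<s\le b_J$. Let $h$ be given by (3.3) with $w_j=\varepsilon q^j$, $j\ge0$. Let $\tau$ be the subordinator with exponent $\psi=h^{-1}$. We have
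$$
h(z)=\sum_{j<J}w_j\frac{z^2}{a_j+z}+q^Jh_{a_J}(z)-\sum_{j>J}w_j\frac{a_jz}{a_j+z}.
$$
It follows that
$$
\Big|\frac{h(sz)}{sq^J}-h_{a_J/s}(z)\Big|\le\frac{|z|^2}{J}+2^{-J},\qquad z\in\mathbb C_+. \tag{A.8}
$$
In particular, $h(s)\asymp sq^J=o(s)$, and $\limsup_{s\downarrow0}h(cs)/h(s)\le c/q$ for every $c\ge1$.

Fix $\gamma'\in(\gamma,2)$ and put $T(r)=h(r^{-\gamma})$. Iterating the last bound with $c$ large gives
$$
T(y)\le C(r/y)^{\gamma'}T(r),\qquad1\le y\le r. \tag{A.9}
$$

Consider the signed measure
$$
\mu=\nu-\sum_{j\ge0}w_ja_jU_{a_j}
=\sum_{j<J}w_j(\nu-a_jU_{a_j})+q^J(\nu-\varepsilon a_JU_{a_J})-\sum_{j>J}w_ja_jU_{a_j}.
$$
Its negative part $\mu^-$ is finite, and the middle term on the right is nonnegative. With $s=r^{-\gamma}$, (2.1) gives $|aU_a-\nu|(|x|>r)=s\,e(a/s)$. Hence
$$
\mu^-(|x|>r)\le sq^J(1/J+2^{-J})=o(T(r)).
$$
Put $\Theta(\xi)=2\int(1-\cos\langle\xi,x\rangle)\,\mu^-(dx)$. For fixed $\xi$, (A.9) yields
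$$
\Theta(\xi/r)\le Cr^{-2}\int_0^ry\,\mu^-(|x|>y)\,dy=o(T(r)). \tag{A.10}
$$

Since $U_a$ has characteristic function $a/(a+\Psi)$, the function
$$
\Phi=h(\Psi)+\Theta
$$
is of Lévy–Khintchine form. Its Lévy measure is $\mu+\mu^-$ plus the reflection of $\mu^-$, which is nonnegative. Let $X$ have characteristic function $e^{-\Phi}$, and let $N=\lceil\tau_1\rceil$.

Fix $\xi$. Put $u_s=\Phi(s^{1/\gamma}\xi)$ and $z_s=\psi(u_s)/s\in\mathbb C_+$. By (A.8) and (A.10), $|u_s|\le Ch(s)$. Formula (3.1) gives $|\psi(u)|\le C\psi(|u|)$ on $\mathbb C_+$, so $z_s$ is bounded by concavity. Also,
$$
h(sz_s)=u_s=h(s\Psi(\xi))+o(sq^J).
$$
Therefore (A.8) and (3.4) imply $z_s\to\Psi(\xi)$.

Rounding $\tau_1$ changes its Laplace transform at $u_s$ by at most $|u_s|=o(s)$. Consequently,
$$
s^{-1}\big(1-\mathrm Ee^{i\langle s^{1/\gamma}\xi,S_N\rangle}\big)\to\Psi(\xi),
$$
and $S_N\in\mathrm{RV}(\nu)$ by (F1).

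Along $s=a_J$, however, $u_s/(sq^J)\to h_1(\Psi(\xi))$. By (F1),
$$
(sq^J)^{-1}\,\mathbb P(s^{1/\gamma}X\in\cdot)\to\nu-\varepsilon U_1 .
$$
If $X$ were regularly varying, this limit would be homogeneous. Its mass outside radius $y$ is asymptotic to $y^{-\gamma}$ as $y\downarrow0$, so it would equal $y^{-\gamma}$ for all $y$. That is impossible, because $U_1$ is not concentrated at the origin. ∎

### A.4. Proof of Corollary 2.4

By Proposition 3.3, (C3) implies $\sigma\ll\lambda$. Parts 1 and 2 follow.

For the other parts we use two facts about a nondegenerate $\gamma$-stable law on $\mathbb R^m$. Its continuous density is everywhere positive if $\gamma\ge1$ (Ashbaugh et al., 1992). It is $O((1+|x|)^{-m-\gamma})$ if the angular measure has a bounded density (Watanabe, 2007).

By the first fact, applied in $\mathbb L$, condition (C3) with $\gamma\ge1$ implies $\sigma\ge c\lambda$. This inequality fails on an orthant, and it fails for a continuous density with a zero. That proves part 3 and one direction of part 4.

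By the second fact and scaling, a bounded angular density gives $Q_t(dx)\le Ct|x|^{-d-\gamma}dx$. If the angular density is also bounded below, the process is dominated. Together with (C2), this completes part 4.

For $d=1$, (C1) holds when $\gamma\ge1$. When $\gamma<1$, the same density bound gives (C3); in the one-sided case, $Q_t$ and $\nu$ are carried by the same half-line. ∎

### A.5. Proof of Theorem 3.1

Suppose first that $\varepsilon U_1\le\nu$ with $\varepsilon\in(0,1)$. Then $\Phi=h_1(\Psi)$ is a characteristic exponent, with Lévy measure $\nu-\varepsilon U_1$. The nonlinear Laplace exponent $\psi=h_1^{-1}$ satisfies $h_1(\psi(\Phi))=h_1(\Psi)$. By (3.4), $\psi(\Phi)=\Psi$, as required.

For the converse, we average dilations of the large-jump part of an arbitrary subordination. With a suitable weight, the average is a mixture of the measures $aU_a$.

#### A.5.1. Preliminary results

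Let $\psi$ in (3.1) be unbounded, and choose $t_0>0$ with $\Pi((t_0,\infty))>0$. Put
$$
\psi_0(u)=\int_{(t_0,\infty)}(1-e^{-tu})\,\Pi(dt),\qquad g=\psi_0\circ\psi^{-1}\ \text{ on }(0,\infty).
$$

**Lemma A.4.** *There is a nonzero finite measure $\rho$ on $(0,\infty)$, with $\rho((s,\infty))=O(1/s)$, such that*
$$
\int_0^\infty\frac{g(cs)}{c(1+c)^2}\,dc=\int\frac{as}{a+s}\,\rho(da),\qquad s>0. \tag{A.11}
$$

*Proof.* Since $v/(e^v-1)$ is decreasing, the ratio $(1-e^{-tu})/(1-e^{-t_0u})$ is nonincreasing in $u$ for $t>t_0$ and nondecreasing for $t\le t_0$. The ratio $u/(1-e^{-t_0u})$ is increasing. Hence $(\psi-\psi_0)/\psi_0$ is nondecreasing.

Thus $g(s)/s$ is continuous and nonincreasing, with values in $(0,1]$. It is $O(1/s)$ because $g$ is bounded. Define $\rho((s,\infty))=g(s)/s$. The left side of (A.11) is
$$
s\int\rho(da)\int_0^{a/s}(1+c)^{-2}\,dc,
$$
which equals the right side. ∎

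Asymmetric processes require a complex version.

**Lemma A.5.** *Let $\operatorname{Re}z>0$. Let $\Gamma:[0,\infty)\to\mathbb C_+$ be continuous, with $\Gamma(0)=0$ and $\psi(\Gamma(c))=cz$. Suppose that $|\psi_0(\Gamma(c))|\le Cc^\kappa$ for some $\kappa\in(0,1)$. Then*
$$
\int_0^\infty\frac{\psi_0(\Gamma(c))}{c(1+c)^2}\,dc=\int\frac{az}{a+z}\,\rho(da).
$$

*Proof.* Suppose that $\Gamma$ meets $(0,\infty)$. Then $z$ is real. The set of $c>0$ with $\Gamma(c)=\psi^{-1}(cz)$ is nonempty and closed. It is also open, because $\psi'>0$ on $(0,\infty)$ makes $\psi$ injective in a complex neighbourhood of each positive point. So this set is all of $(0,\infty)$, and Lemma A.4 applies.

Suppose now that $\Gamma$ avoids $(0,\infty)$. It is injective, and it tends to infinity because $\psi$ is locally bounded. Together with $[0,\infty]$, it forms a Jordan curve on the Riemann sphere. Let $\Omega$ be the complementary component that does not contain the open left half-plane.

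On $\Omega$ we have $\operatorname{Re}\psi>0$, so $\arg\psi$ is bounded and harmonic. Its boundary values are $0$ on $(0,\infty)$ and $\varphi=\arg z$ on $\Gamma((0,\infty))$.

By the Riemann and Carathéodory theorems, there is a conformal map $F$ from $\Omega$ onto $\{0<\operatorname{Im}w<1\}$ that sends these two arcs to the lower and upper edges, respectively. The maximum principle for bounded harmonic functions permits the two exceptional boundary points $0$ and $\infty$. It gives $\arg\psi=\varphi\operatorname{Im}F$. Hence $\log\psi-\varphi F$ is a real constant, and $\varphi\ne0$ because $\psi$ is not constant.

Let $\Sigma$ be the closed sector between the positive axis and the ray through $z$, without its vertex. We have shown that $\psi$ maps $\overline\Omega\setminus\{0,\infty\}$ homeomorphically onto $\Sigma$, and conformally in the interior. Therefore $g$ extends to a bounded continuous function on $\Sigma$, holomorphic inside, with $g(cz)=\psi_0(\Gamma(c))$.

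The function $g(s)s^{-\kappa}$ is bounded on both edges and grows at most polynomially at zero. By the Phragmén–Lindelöf principle it is bounded on $\Sigma$. Both sides of (A.11) are thus continuous on $\Sigma$ and holomorphic inside. They agree on the positive axis, hence throughout $\Sigma$ by the reflection principle. Take $s=z$. ∎

#### A.5.2. Conclusion

Suppose that $\Psi=\psi\circ\Phi$ with $\Pi\ne0$. Since $\Psi$ is unbounded, we cannot have $b=0$ with $\Pi$ finite. So $\psi$ is unbounded on $(0,\infty)$.

For measures $\eta$ on $\mathbb R^d\setminus\{0\}$ that integrate $1\wedge|x|$, put
$$
\mathcal T\eta(\xi)=\int(1-e^{i\langle\xi,x\rangle})\,\eta(dx).
$$
This transform is injective, by uniqueness of the Lévy–Khintchine representation. By (3.2), the finite measure
$$
\eta_0=\int_{(t_0,\infty)}\mathbb P(Y_t\in\cdot\setminus\{0\})\,\Pi(dt)
$$
satisfies $\eta_0\le\nu$ and $\mathcal T\eta_0=\psi_0\circ\Phi$. Define
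$$
\eta_1=\int_0^\infty\frac{\Delta_c\eta_0}{c(1+c)^2}\,dc,\qquad\eta_2=\int aU_a\,\rho(da).
$$
By (2.1), $\eta_1\le\nu$.

Fix $0<\delta<\min(1,\gamma)$ and put $\kappa=\delta/\gamma$. Both $\eta_0$ and $U_1$ have a finite moment of order $\delta$. The integrals of $1\wedge|x|$ against $\Delta_c\eta_0$ and $U_a$ are therefore $O(1\wedge c^\kappa)$ and $O(1\wedge a^{-\kappa})$, respectively. Since $\rho((s,\infty))=O(1/s)$, both $\eta_1$ and $\eta_2$ integrate $1\wedge|x|$.

For $\xi\notin\mathbb L^\perp$ we have $\operatorname{Re}\Psi(\xi)>0$. Apply Lemma A.5 with $z=\Psi(\xi)$ and $\Gamma(c)=\Phi(c^{1/\gamma}\xi)$. Its growth condition holds because $\psi_0(\Gamma(c))=\mathcal T(\Delta_c\eta_0)(\xi)$. The lemma gives $\mathcal T\eta_1(\xi)=\mathcal T\eta_2(\xi)$, and continuity extends this to all $\xi$. Hence
$$
\int aU_a\,\rho(da)\le\nu. \tag{A.12}
$$

Choose $0<a'<a''$ with $\rho([a',a''])>0$. For $a$ in this interval, the definition of $U_a$ gives $aU_a\ge(a'/a'')^2a''U_{a''}$. Thus $a''U_{a''}\le C\nu$, and $Z$ is dominated. ∎

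### A.6. Proof of Proposition 3.2

*(a) implies (b).* For measures on $[0,\infty)^d\setminus\{0\}$, now put $\mathcal T\eta(y)=\eta([0,y]^c)$, $y>0$. When finite, this transform determines $\eta$.

Let $P_t$ have distribution function $\exp\{-t\psi^{-1}(V)\}$. The law $P_1$ is max-infinitely divisible, so $\psi^{-1}(V)=\mathcal T\mu$ for a measure $\mu$ (Resnick, 1987, Proposition 5.8). Comparing transforms gives $\nu=b\mu+\int P_t\,\Pi(dt)$.

Hence $\eta_0=\int_{(t_0,\infty)}P_t\,\Pi(dt)$ satisfies $\eta_0\le\nu$ and $\mathcal T(\Delta_c\eta_0)=g(cV)$. Also $\mathcal T(aU_a)=aV/(a+V)$. Lemma A.4 gives (A.12), and domination follows as above.

*(b) implies (c).* The law $Q_t$ is that of the componentwise maximum of a Poisson process with intensity $t\nu$. Almost surely, each coordinate maximum is attained by exactly one point. We separate these points from the others, as in Dombry and Eyi-Minko (2013).

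Restrict $\nu^{\otimes k}/k!$ to the $k$-tuples whose maximum lies in $(0,\infty)^d$ and in which every member attains this maximum in some coordinate. Let $\nu_k$ be the image of this restriction under the maximum. The multivariate Mecke formula gives
$$
Q_t=e^{-tV}\sum_{k=1}^dt^k\nu_k,\qquad U_1=\sum_{k=1}^dk!\,(1+V)^{-k-1}\nu_k,\qquad\nu_1=\nu|_{(0,\infty)^d}.
$$
Domination gives $\nu_k\le C\nu$ on $\{1\le V<2\}$. Since $\nu_k$ is homogeneous of order $-k$, it follows that $\nu_k\le CV^{k-1}\nu$ on all of $(0,\infty)^d$. On that set, therefore,
$$
t\nu-Q_t\ge t\,w(tV)\,\nu,\qquad w(v)=1-e^{-v}-Ce^{-v}\sum_{k=2}^dv^{k-1}.
$$
Outside it, $t\nu-Q_t=t\nu\ge0$.

There are $v_0$ and $C'$ such that $w\ge1/2$ on $[v_0,\infty)$ and $w(v)\ge-C'v$ everywhere. Choose $p\in(1,2)$ so close to $1$ that
$$
\frac{v_0^{1-p}}{2(p-1)}\ge\frac{C'v_0^{2-p}}{2-p}.
$$
Then $\int_x^\infty w(v)v^{-p}dv\ge0$ for every $x>0$. Consequently,
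$$
\eta_\epsilon=\int_\epsilon^\infty(t\nu-Q_t)\,t^{-p-1}dt
$$
is a nonnegative measure for every $\epsilon>0$. As $\epsilon\downarrow0$,
$$
\mathcal T\eta_\epsilon=\int_\epsilon^\infty(tV-1+e^{-tV})\,t^{-p-1}dt\ \uparrow\ c_pV^p,\qquad0<c_p<\infty.
$$
So $\exp(-c_pV^p)$ is a limit of distribution functions of Poisson maxima, and it has proper margins. It is therefore a distribution function. Transforming the margins gives (c).

*(c) implies (a).* Take $\psi(u)=u^{1/p}$. All positive powers of the max-stable law $\exp(-V^p)$ are distribution functions. ∎

### A.7. Proof of Proposition 3.3

Domination shows that $U_1$ is carried by $\mathbb L$. By scaling, so is every $Q_t$. On $\mathbb L$ we have $\operatorname{Re}\Psi(\xi)\ge c|\xi|^\gamma$, so $Q_t$ and $U_a$ have densities there. Thus $aU_a\le C\nu_{\rm ac}$, where $\nu_{\rm ac}$ is the absolutely continuous part of $\nu$. Since $a\Psi/(a+\Psi)\to\Psi$, (F1) gives $aU_a\to\nu$. Hence $\nu\le C\nu_{\rm ac}$.

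Let $\nu'$ be the restriction of $\nu$ to $\{|x|>1\}$. Let $Q_t'$ be the law of $Z_t$ after removing its jumps of norm larger than one. Considering paths with exactly one such jump gives
$$
aU_a\ge\nu'*\pi_a,\qquad\pi_a=\int_0^\infty a^2te^{-(a+1)t}Q_t'\,dt.
$$
As $a\to\infty$, $\pi_a$ converges weakly to the unit mass at zero. By continuity of translation in $L^1(\mathbb L)$, $\nu'*\pi_a\to\nu'$ in total variation. Together with $aU_a(|x|>1)\to1$, this gives $e(a)\to0$. ∎

### A.8. Proof of Proposition 4.1

The map $(\alpha,B)\mapsto B_\alpha$ is continuous on the compact set $[0,1]\times\mathcal A$. At $\alpha=0$ this follows from $B_0\le B_\alpha\le d^\alpha B_0$.

Let $B^*$ be the Pickands function of $H_{1/\alpha_H}$. With probability tending to one, $(\alpha_H,B^*)$ is feasible. On that event,
$$
\widehat\alpha_n\le\alpha_H,\qquad\|(\widehat B_n)_{\widehat\alpha_n}-A_H\|_\infty\le2\epsilon_n.
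$$
Any limit point $(\alpha,B)$ of pairs satisfying these inequalities has $B_\alpha=A_H$. Since $\theta(H)>1$, we have $\alpha>0$, and then $H_{1/\alpha}$ is a distribution function. Hence $\alpha=\alpha_H$ and $B=B^*$, and compactness gives the convergence. The last assertion follows from part 2 of Theorem 2.1 and the uniqueness of the prime representation. ∎
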